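# Payoff Guarantees and Approximate Full Implementation Under Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal with no prior allocates resources over time to patient agents. The agents have exogenous private values and can pay only out of their current, privately observed output. Chassang and Kapon (2021) approximate the pivot mechanism in one equilibrium of this problem and ask what can be ensured outside that equilibrium. We give a formula for a payoff that each agent can secure against arbitrary behavior by the others, and a mechanism that delivers it. In i.i.d. environments with finitely many signals, no mechanism that replicates pivot payoffs guarantees more. With one resource and $n$ agents, guarantees can cover a constant share of the efficient surplus if values are independent. Under unrestricted correlation, no mechanism improves on a lottery's share of $1/n$. Approximate efficiency in all equilibria is attainable nonetheless, provided the principal can withhold the resource and keep messages and payments confidential. In a mechanism that includes an integer game, truthtelling is an approximate equilibrium, and every $\epsilon$-Nash equilibrium is close to the pivot outcome in surplus and payoffs, for a small $\epsilon$ that does not depend on the horizon.

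KEYWORDS: dynamic allocation, limited liability, prior-free mechanisms, payoff guarantees, collusion, evidence, full implementation.

# 1 Introduction

A public agency hands out land, water or credit to the same few users, period after period. It does not know how their productivity evolves, cannot see what they produce, and can collect from a user no more than he has just produced. Chassang and Kapon (2021, henceforth CK) show that the agency can still approximate the pivot mechanism. Over a long horizon, truthful reporting is an $\epsilon$-Nash equilibrium and the allocation is nearly efficient.

That conclusion concerns one equilibrium. Long-lived users have good reason to rotate their bids and to punish whoever competes. When the distribution of values is known, Jackson and Sonnenschein (2007) exclude bad equilibria by letting each agent secure his target payoff whatever the others do. CK identify the lack of such guarantees as a limitation of their analysis and pose the problem of providing them. Two questions are involved. How much can an agent be guaranteed without a prior? And can every equilibrium be made nearly efficient?

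We study both questions in CK's model with hidden output. Values are private and exogenous, and agents neither save nor pay one another. Our starting point is that limited liability produces evidence. An agent cannot hand over more than he has produced, so rare audits put a ceiling on his claims. Audits cannot stop him from *pooling*, that is, from bidding as if he knew less than he does.

Our first result measures the damage that pooling can do. Consider a game in which an agent's rivals name a default decision, and he either accepts it or buys it out at its value to them. An audited pivot mechanism guarantees every agent the value of this game, up to a vanishing error (Proposition 1). In i.i.d. environments with finitely many signals, no mechanism that replicates pivot payoffs guarantees more against rivals who see his signal (Proposition 2).

Our second result concerns the total that any mechanism can guarantee when there is a single resource. With independent values, guarantees can cover a share $3-2\sqrt2$ of the efficient surplus, however many agents there are. With deep pockets the best share would be $1/n$. Under unrestricted correlation the best share is $1/n$ even with limited liability (Propositions 3 and 4). Guarantees therefore cannot deliver the conclusion of Jackson and Sonnenschein without a prior.

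Our third result is that this conclusion can be reached by other means (Proposition 5). Suppose that the principal can withhold the resource and keep messages and payments confidential. For any tolerance there is an $\epsilon>0$ such that, for all long horizons, one mechanism works in every environment: $\epsilon$-equilibria exist, and all of them give the efficient surplus and the pivot payoffs up to that tolerance. Values may be correlated and non-ergodic, agents may talk, and threats need not be credible.

The idea is to let an agent who underbids prove it to the principal in secret. His proof earns him a small chance of permanent control over decisions. If he loses this lottery, his partners see nothing. If he wins, they can no longer punish him. Competing claims to the lottery are settled by an integer game, so this result establishes what is possible and is not a practical proposal.

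The paper draws on three literatures. The first obtains efficiency from guarantees when the prior is known (Jackson and Sonnenschein, 2007; Escobar and Toikka, 2013; Csóka et al., 2024). Its prior-free branch guarantees fair-share benchmarks that depend on an agent's own values (Gorokh et al., 2021; Csóka, 2025). Our guarantees also depend on the rivals' true values. Dai et al. (2025) obtain an efficient equilibrium without priors or money, using audits of the winner's value in an i.i.d. model. Braverman et al. (2021) study prior-free revenue under limited liability.

The second is repeated implementation. Under complete information, Lee and Sabourian (2011) show that implementability among patient agents essentially requires efficiency from the agents' own standpoint. Pivot outcomes typically lack this property, since the agents pay the principal. Mezzetti and Renou (2017) identify the relevant monotonicity condition, and Renou and Tomala (2015) treat known Markov environments. The third is implementation with evidence (Hurwicz et al., 1995; Ben-Porath and Lipman, 2012; Kartik and Tercieux, 2012), from which we take the observation that resources can be hidden but not overstated.

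Several tools are also borrowed. Our tests are weighted calibration tests in the spirit of Foster and Vohra (1998). Lemma 2 uses the convexity argument behind duality in persuasion (Dworczak and Martini, 2019). The integer game comes from Maskin (1999). Random offers come from Becker et al. (1964), and their use with small probability follows virtual implementation (Abreu and Matsushima, 1992). Chassang and Padró i Miquel (2019) show how a noisy response protects an informant.

Section 2 sets up the model and Section 3 gives benchmarks. Section 4 derives the optimal guarantee, Section 5 relates guarantees to surplus, and Section 6 treats all equilibria. Section 7 discusses limitations. The Appendix contains the remaining proofs.

# 2 Framework

**Decisions, transfers, and payoffs.** There are $n\ge2$ agents $i\in I$ and a set $A$ of $m$ decisions. In period $t$, decision $a$ gives agent $i$ a random output $y_{i,t}(a)\in[0,1]$. After the principal picks $a_t$, the agent chooses a payment $\tau_{i,t}\in[0,y_{i,t}(a_t)]$. There are no savings, subsidies or side payments. Agent $i$ maximizes the expectation of

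$$X_i=\sum_t w_t\big(y_{i,t}(a_t)-\tau_{i,t}\big),$$

where the weights $w_t>0$ sum to one. This covers a finite horizon, $w_t=1/N$, and discounting, $w_t=(1-\delta)\delta^{t-1}$. *Surplus* is $\mathbb E\sum_t w_t\sum_i y_{i,t}(a_t)$.

Let $\theta=(\max_t w_t)^{1/4}$, so that $\sum_t w_t^2\le\theta^4$. Our constructions assume $\theta\le1/4$. Constants in $O(\cdot)$ depend only on $n$ and $m$.

**Agents' information.** An *environment* $\mathcal E$ is an exogenous process of signals $s_t=(s_{i,t})_{i\in I}$, with values in standard Borel spaces, and outputs $y_t$. Agent $i$ sees $s_{i,t}$ before sending any period-$t$ message, and sees $y_{i,t}(a_t)$ after the decision. All environments satisfy the following condition.

**Assumption 1 (private values).** *The value $v_{i,t}=\mathbb E[y_{i,t}\mid s_1,y_1,\dots,y_{t-1},s_t]$ is a function of $s_{i,t}$.*

Write $\bar v_{i,t}=\max_a v_{i,t}(a)$ and $V_{-i,t}(a)=\sum_{j\ne i}v_{j,t}(a)$. The efficient surplus is $W^*=\mathbb E\sum_t w_tW_t$, where $W_t=\max_a\sum_i v_{i,t}(a)$.

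The principal *can withhold the resource* if some decision $0\in A$ always gives everyone zero output. In the *single-resource* problem, $A=I\cup\{0\}$ and $y_{i,t}(a)=0$ for $a\ne i$. There we treat values and bids as scalars.

**Mechanisms.** The principal knows $I$, $A$ and the weights, but not the environment. She commits to a rule for exchanging messages and choosing decisions, and she observes only messages and payments. Decisions are public. Messages and payments are confidential, a feature needed only in Section 6. Agents may exchange cheap talk under any fixed protocol, possibly with a mediator.

**Solution concepts.** An *$\epsilon$-equilibrium* is a possibly mixed strategy profile from which no agent can gain more than $\epsilon$ ex ante.

A strategy of agent $i$ *guarantees* $g$ if $\mathbb EX_i\ge g$ against every joint strategy of the others. Here the others act as a coalition that sees all signals, messages, realized outputs and payments so far. Each member remains subject to his own liability constraint. Given a mechanism, $\mathrm{val}_i(\mathcal E)$ is the supremum of what $i$ can guarantee. It is nonnegative, since he can refuse to pay.

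# 3 Benchmark Results

Given bids $b_j\in[0,1]^A$, let $B_{-i}(a)=\sum_{j\ne i}b_j(a)$. The pivot rule picks a maximizer $a^*$ of $\sum_j b_j(a)$ and charges agent $i$ the amount $\max_aB_{-i}(a)-B_{-i}(a^*)\in[0,b_i(a^*)]$. Truthful bidding is optimal in the stage game. The stage payoff of agent $i$ is $\pi_i(b)+v_i(a^*)-b_i(a^*)$, where

$$\pi_i(b)=\max_a\,[b_i(a)+B_{-i}(a)]-\max_aB_{-i}(a).$$

If $d$ maximizes $B_{-i}$, evaluating the first maximum at $d$ and at $i$'s favorite decision gives

$$\pi_i(v_i,b_{-i})\ge\max\{v_i(d),\ \bar v_i-B_{-i}(d)\}.\tag{1}$$

The *pivot payoff* is $\Pi_i=\mathbb E\sum_t w_t\pi_i(v_t)$. A mechanism *$\eta$-replicates pivot payoffs* if, in every environment, it has an $\eta$-equilibrium in which each agent's payoff is within $\eta$ of $\Pi_i$.

**Guarantees with deep pockets.** Every $\epsilon$-equilibrium has surplus at least $\sum_i\mathrm{val}_i-n\epsilon$. If payments were unconstrained, this bound would be of little use. Take a single resource and constant deterministic outputs. Rivals could imitate any values, so $\mathrm{val}_i$ would depend only on $i$'s own value. When all values equal 1, some agent has $\mathrm{val}_i\le1/n$. When he alone has value 1 and the others have value 0, guarantees then sum to at most $W^*/n$.

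**Pooling.** Limited liability restricts imitation but does not end it. Suppose agent 1's value is always $2/5$, while agent 2 privately learns each period whether his output will be 0 or 1, with equal odds. Then $\Pi_1=1/5$. By ignoring his signal, agent 2 looks exactly like an agent with constant value $1/2$, against whom agent 1's pivot payoff is zero.

# 4 Optimal Payoff Guarantees

## 4.1 An explicit mechanism

A *stage rule* maps bids $b$ to a possibly random decision $a$ and charges $c_i\in[0,b_i(a)]$. Write $u_i(b;v_i)=\mathbb E[v_i(a)-c_i]$. The *audited version* of a stage rule proceeds as follows in each period.

1. Agents submit bids. The effective bid $b_{j,t}$ is the submitted bid, or zero if $j$ is suspended. Each agent $i$, suspended or not, also submits *test weights* $\lambda_{ij,t}\in[0,1]^A$ for each $j\ne i$, as functions of the current effective bids.
2. The principal draws and announces the type of the period. It is an *audit* with probability $\theta$, a *hearing* with probability $\theta$, and *regular* otherwise. In audits and hearings, $a_t$ is uniform on $A$ and any payment is accepted. Hearings play no role until Section 6.
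3. In a regular period the stage rule is applied to $b_t$. Agent $j$ is told what he owes, and his debt becomes $D_{j,t}=D_{j,t-1}+w_t(c_{j,t}-\tau_{j,t})$. Payments that would make it negative are not allowed. Debt starts at zero and does not change in other periods.
4. Let $\hat y_{j,t}(a)=\frac m\theta\,\tau_{j,t}\mathbf 1\{\text{audit},\,a_t=a\}$ and

$$Z_{ij,t}=\sum_{r\le t}w_r\,\lambda_{ij,r}\cdot(b_{j,r}-\hat y_{j,r}).$$

Agent $j$ is suspended for good, and told so, once $D_{j,t}>\theta$ or $Z_{ij,t}>\theta$ for some $i$. Debt accounts and the exclusion of debtors follow CK. The tests $Z_{ij}$ let each agent decide where his rivals' claims are checked.

An agent *complies* if he bids his value, repays as much debt as he can in regular periods, pays his whole output in audits, and pays nothing in hearings. We write $\mathbb E_F[\,\cdot\,]=\mathbb E[\mathbf 1_F\,\cdot\,]$.

**Lemma 1.** *For any strategies, any event $F$ determined before the first bids, and any $i\neq j$:*

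*(i) $\mathbb E_F\sum_t w_t\,\lambda_{ij,t}\cdot(b_{j,t}-v_{j,t})\le O(\theta)$.*

*(ii) $\big|\mathbb E_FX_j-\mathbb E_F\sum_t w_t\,u_j(b_t;v_{j,t})\big|\le O(\theta)$.*

*(iii) If $j$ complies on $F$, then the probability that $F$ occurs and $j$ is ever suspended is $O(\theta)$.*

The proof is in the Appendix. The next lemma says that any concave decreasing lower bound on an agent's stage payoff may be evaluated at his rivals' *true* values, whatever they bid.

**Lemma 2.** *Let $L\ge1$. Suppose agent $i$ selects, as a function of $s_{i,t}$, a function $f_t(b_{-i})$ that is a minimum of finitely many affine functions with all slopes in $[-L,0]$. Suppose that $f_t(b_{-i})\le u_i(v_{i,t},b_{-i};v_{i,t})$ for all $b_{-i}$. Then he has a compliant strategy that guarantees*

$$\mathbb E\sum_t w_tf_t(v_{-i,t})-O(L\theta).$$

**Proof:** Let $i$ comply and choose his weights so that $-L(\lambda_{ij,t})_{j\ne i}$ is the gradient of an affine piece that is active at $b_{-i,t}$. Since $f_t$ lies below that piece,

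$$f_t(b_{-i,t})\ge f_t(v_{-i,t})-L\sum_{j\ne i}\lambda_{ij,t}\cdot(b_{j,t}-v_{j,t}).$$

By Lemma 1(ii) and (iii), his payoff is at least $\mathbb E\sum_t w_tf_t(b_{-i,t})-O(\theta)$. Lemma 1(i) completes the proof. ∎

## 4.2 The value of buying out

Define

$$G_i=\sum_t w_t\,\mathbb E\left[\max_{q\in[0,1]^A}\mathbb E\Big[\min_{a\in A}\Big\{(1-q(a))\,v_{i,t}(a)+q(a)\big(\bar v_{i,t}-V_{-i,t}(a)\big)\Big\}\,\Big|\,s_{i,t}\Big]\right].\tag{2}$$

This is the game described in the Introduction. The rivals name a default $a$. With probability $q(a)$, agent $i$ replaces it by his favorite decision and pays its value to them.

**Proposition 1.** *Under the audited pivot rule, in every environment:*

*(i) every profile of compliant strategies is an $O(\theta)$-equilibrium, with surplus within $O(\theta)$ of $W^*$ and payoffs within $O(\theta)$ of $\Pi_i$;*

*(ii) each agent has a compliant strategy that guarantees $G_i-O(\theta)$.*

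**Proof:** If the others comply, Lemma 1(iii) shows that their effective bids equal their values throughout, except with probability $O(\theta)$. By Lemma 1(ii) and the stage optimality of truthful bids, agent $i$ earns at most $\Pi_i+O(\theta)$. He earns at least $\Pi_i-O(\theta)$ by complying. When all comply and nobody is suspended, every regular period is efficient. This proves (i).

For (ii), let $q_t$ be a measurable selection of the maximizer in (2), and set

$$f_t(b_{-i})=\min_a\big\{(1-q_t(a))\,v_{i,t}(a)+q_t(a)(\bar v_{i,t}-B_{-i}(a))\big\}.$$

By (1), $f_t(b_{-i})\le\pi_i(v_{i,t},b_{-i})$. Apply Lemma 2 with $L=1$. ∎

**Proposition 2.** *Suppose a mechanism $\eta$-replicates pivot payoffs. In every environment in which $(s_t,y_t)$ is i.i.d. over time and signals take finitely many values, $\mathrm{val}_i\le G_i+2\eta$ for all $i$.*

**Proof:** Drop the time index and fix $s_i$. The expected minimum in (2) is a minimum over rules $\mu(\cdot\mid s)\in\Delta(A)$ for drawing a default $d$. The objective is affine in $q$ and in $\mu$, so the minimax theorem lets us exchange the maximum and the minimum. Choose a minimizing rule for each $s_i$. Maximizing over each $q(d)$ separately gives

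$$G_i=\mathbb E\max\{v_i(d),\ \bar v_i-\beta\},\qquad\text{where }\ \beta=\mathbb E[V_{-i}(d)\mid s_i,d].$$

Define a second i.i.d. environment $\mathcal E'$. Draw $(s,y)$ as before, then draw $d$ from $\mu(\cdot\mid s)$. Agent $i$ keeps his signal and outputs. Each $j\ne i$ has signal $(s_i,d)$ and outputs $y'_j(a)=y_j(a)\mathbf 1\{a=d\}$. Assumption 1 holds in $\mathcal E'$. Agent $i$'s value is unchanged, and the others' total value is $\beta$ at $d$ and zero elsewhere. His pivot payoff in $\mathcal E'$ is therefore $G_i$.

Take an $\eta$-equilibrium $\sigma$ of $\mathcal E'$ in which $i$ earns at most $G_i+\eta$. In the original environment, the coalition can draw $d$ itself and play $\sigma_{-i}$ on the signals $(s_i,d)$ and outputs $y'_j$. Its payments are feasible because $y'_j\le y_j$. Agent $i$ then faces the same decision problem as in $\mathcal E'$, so he earns at most $G_i+2\eta$. ∎

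Thus one mechanism attains the bound for all agents and all such environments at once. The guaranteeing strategies themselves form an approximate equilibrium.

For a single resource, (2) often simplifies. If agent $i$ knows his rivals' values, then $G_i=\Pi_i$. If there are two agents, then

$$G_i=\mathbb E\sum_t w_t\big(v_{i,t}-\mathbb E[v_{j,t}\mid s_{i,t}]\big)^+.$$

In this case the guarantee is the pivot payoff against the rival's expected value.

# 5 Guarantees and Surplus

We now allow any mechanism, whether or not it replicates pivot payoffs, and ask what share of $W^*$ guarantees can cover in the single-resource problem. A uniform lottery covers at least $W^*/n$.

**Proposition 3.** *In the single-resource problem, there is a mechanism with the following property. If the period-$t$ values are independent across agents, conditional on a variable contained in every agent's period-$t$ signal, for each $t$, then*

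$$\sum_i\mathrm{val}_i\ge(3-2\sqrt2)\,W^*-O(\sqrt\theta).$$

The mechanism makes no charges and collects payments only through audits. It needs no stationarity and would work with public messages. Together with Section 3, the result shows that limited liability raises the share that can be guaranteed from $1/n$ to a constant when $n$ is large. Correlation removes this advantage.

**Proposition 4.** *For every $n\ge2$ and $\eta>0$ there is a finite family of i.i.d. single-resource environments, each with $W^*>0$, with the following property. For any weights and any mechanism, some member of the family satisfies*

$$\sum_i\mathrm{val}_i\le(1/n+\eta)\,W^*.$$

Both proofs are in the Appendix. In the environments of Proposition 4, one agent is typically far more productive than the rest. Yet, given his own value, he expects each rival to be exactly as productive as he is. By pooling, the rivals can all tie with him.

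# 6 Efficiency in All Equilibria

To rule out a bad equilibrium, we need only give some agent a deviation that escapes punishment. This is much less than a guarantee, and Proposition 4 does not preclude it.

## 6.1 An explicit mechanism

Assume that the principal can withhold the resource. Fix $\gamma\in(0,1/4]$ and let $\kappa=\gamma/(nm)$.

**Stage rule.** With probability $1-2\gamma$, use the pivot rule. With probability $\gamma$, choose decision $0$ and charge nothing. With probability $\gamma$, draw $(i,a,p)$ uniformly from $I\times A\times[0,1]$. In that case, choose $a$ and charge agent $i$ the price $p$ if $b_i(a)\ge p$, and otherwise choose $0$ and charge nothing.

Since $\int_0^b(v-p)\,dp=\frac12v^2-\frac12(v-b)^2$, misreporting has a cost:

$$u_i(b;v_i)\le u_i(v_i,b_{-i};v_i)-\tfrac\kappa2\|b_i-v_i\|_2^2.\tag{3}$$

We use the audited version of this rule, with all test weights fixed at $(1,\dots,1)$. In each of its periods, decision $0$ has probability at least $\gamma/2$.

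**Challenges.** An agent who *takes control* chooses all remaining decisions, and no further payments are made. Before the first bids, each agent privately names a nonnegative integer.

- If two or more integers are positive, the agent with the highest takes control at once, with ties broken by index.
- Otherwise the audited rule is run. If exactly one integer is positive, the agent who named it is the *challenger*.

**Testimony.** With each bid, a challenger $i$ privately sends a vector $\phi_t\in[0,1]^A$, his account of how much he is underbidding. Let $\tilde y_t(a)=\frac m\theta\,\tau_{i,t}\mathbf 1\{\text{hearing},\,a_t=a\}$. His score is

$$S_t=\sum_{r\le t}w_r\Big[\phi_r\cdot(\tilde y_r-b_{i,r})-\tfrac12\|\phi_r\|_2^2\Big],\qquad S_0=0.$$

The principal secretly draws an exponential variable $\xi$ with mean one. Once $\kappa S_t>\xi$, the challenger takes control from period $t+1$ on. Until someone takes control, the principal discloses nothing about integers, testimony or hearing payments.

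## 6.2 Equilibrium outcomes

**Proposition 5.** *Suppose the principal can withhold the resource. Under this mechanism, in every environment:*

*(i) the profile in which all agents name $0$ and comply is an $O(\theta)$-equilibrium;*

*(ii) in every $\epsilon$-equilibrium, surplus is within*

$$O\left(\gamma+\Big(\frac{\epsilon+\theta}{\gamma^2}\Big)^{1/4}\right)\tag{4}$$

*of $W^*$, and each agent's payoff is within the same distance of $\Pi_i$.*

For a given tolerance, take $\gamma$ small and $\epsilon=\gamma^6$. Then for all sufficiently long horizons, or all $\delta$ close enough to one, $\epsilon$-equilibria exist and all of them are within $O(\gamma)$ of the pivot outcome.

**Proof:** We first study the lottery. Call *uninterrupted play* the play obtained by setting $\xi=\infty$. It is independent of $\xi$, agrees with actual play until the challenger takes control, and satisfies Lemma 1. Along it, define for the challenger

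$$e_t=\tfrac12\|(v_{i,t}-b_{i,t})^+\|_2^2,\qquad Q_t=\sum_{r\le t}w_re_r,\qquad Q=\sum_t w_te_t\le m/2.$$

Given the history before the principal's period-$t$ draw, limited liability implies that $\tilde y_t$ has mean at most $v_{i,t}$. Since $\phi_t\ge0$, the conditional mean of $S_t-S_{t-1}$ is at most $w_te_t$. Equality holds under *full testimony*, by which we mean sending $\phi_t=(v_{i,t}-b_{i,t})^+$ and paying the whole output in hearings.

Let $M$ be the martingale part of $S$, and let $\bar M=\sup_t|M_t|$. Then $S_t\le Q_t+M_t$, with equality under full testimony. The increments of $M$ have conditional variance at most $w_t^2m^2/\theta$, so Doob's inequality gives $\mathbb E\bar M\le2m\theta^{3/2}$.

Given uninterrupted play, the challenger has control in period $t$ with probability $P_t=1-\exp(-\kappa\max_{r<t}S_r)$. The function $x\mapsto1-e^{-x^+}$ is nondecreasing, 1-Lipschitz and at most $x^+$. It is at least $x/2$ on $[0,1]$. Since $\kappa\le1$ and $\kappa Q\le1/2$,

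$$P_t\le\kappa Q+\bar M\quad\text{always},\tag{5}$$

$$P_t\ge\tfrac\kappa2Q_{t-1}-\bar M\quad\text{under full testimony}.\tag{6}$$

*Part (i).* Suppose the others name $0$ and comply. Let $U_i^*=\mathbb E\sum_t w_tu_i(v_t;v_{i,t})$. By Lemma 1, agent $i$ earns at least $U_i^*-O(\theta)$ by doing the same. By Lemma 1 and (3), any strategy gives him at most $U_i^*-\kappa\mathbb EQ+O(\theta)$ in uninterrupted play.

Flow payoffs lie in $[0,1]$, so the lottery adds at most the probability of ever winning it. By (5), this is at most $\kappa\mathbb EQ+O(\theta)$. His total is thus at most $U_i^*+O(\theta)$.

*Part (ii).* Fix an $\epsilon$-equilibrium $\sigma$. Let $F_0$ be the event that nobody names a positive integer under $\sigma$, and $F_i$ the event that only $i$ does. Let $R_i$ be the event that some rival of $i$ does. For each $i$, these three events form a partition. Write $\bar X_i=\sum_t w_t\bar v_{i,t}$.

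Consider deviations in which $i$ runs $\sigma_i$ up to the choice of integer, notes the integer it prescribes, and names a large $k$ instead. The events above continue to refer to the prescribed integers. As $k\to\infty$, the probability that a rival names $k$ or more tends to zero. In the limit, $i$ takes control on $R_i$ and gains $\mathbb E_{R_i}[\bar X_i-X_i]\ge0$ there.

On $F_0\cup F_i$ he is the challenger, and he knows which of the two events has occurred. On either one he can reproduce his equilibrium payoff by following $\sigma_i$, with $\phi_t=0$ on $F_0$. Therefore

$$\mathbb E_{R_i}[\bar X_i-X_i]\le\epsilon,\tag{7}$$

and no behavior as challenger gains him more than $\epsilon$ on $F_0$, or more than $\epsilon$ on $F_i$.

*Step 1: on $F_0$, bids are nearly truthful.* On $F_0$, let $i$ give full testimony and otherwise follow $\sigma_i$, including its cheap talk. He feeds $\sigma_i$ the messages and hearing payments it would itself have chosen. Until he takes control, the others observe exactly what they observe in equilibrium. Uninterrupted play thus coincides with equilibrium play, apart from his testimony and hearing payments. The latter cost him at most $\theta$.

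In a period in which he has control, he expects $\bar v_{i,t}$. In equilibrium he would have expected at most $(1-\gamma/2)\bar v_{i,t}$. Using (6) and $\bar v_{i,t}\ge2e_t/m$,

$$\epsilon\ \ge\ \frac\gamma2\,\mathbb E_{F_0}\sum_t w_tP_t\bar v_{i,t}-\theta\ \ge\ \frac{\gamma\kappa}{2m}\,\mathbb E_{F_0}\sum_t w_te_tQ_{t-1}-O(\theta).$$

Now $2\sum_t w_te_tQ_{t-1}=Q^2-\sum_t(w_te_t)^2\ge Q^2-O(\theta^4)$. Setting $\zeta=(\epsilon+\theta)/\gamma^2$, we obtain $\mathbb E_{F_0}Q^2=O(\zeta)$. We may assume $\zeta\le1$, since (4) is otherwise trivial. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E_{F_0}\sum_t w_t\|(v_{i,t}-b_{i,t})^+\|_1\le\mathbb E_{F_0}\sqrt{2mQ}=O(\zeta^{1/4}).$$

Audits convert this bound on underbidding into a bound on all misreporting. We have $\|b-v\|_1=\sum_a(b(a)-v(a))+2\|(v-b)^+\|_1$, so Lemma 1(i) gives

$$\mathbb E_{F_0}\sum_t w_t\|b_{i,t}-v_{i,t}\|_1=O(\zeta^{1/4})\quad\text{for every }i.\tag{8}$$

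Under the stage rule, expected total output is within $O(\gamma+\sum_j\|b_{j,t}-v_{j,t}\|_1)$ of $W_t$. Because $\pi_i$ is Lipschitz, $u_i(b_t;v_{i,t})$ is within the same distance of $\pi_i(v_t)$. By (8) and Lemma 1(ii), the event $F_0$ contributes at most (4) to each of the differences we must bound.

*Step 2: on $F_i$, the rivals have little at stake.* Fix $j\ne i$. As long as $i$ has not taken control, decision $0$ has probability at least $\gamma/2$. By (5), $1-P_t\ge\frac12-\bar M$. Since $F_i\subset R_j$, and the expected gap $\bar X_j-X_j$ is nonnegative on $R_j\setminus F_i$, inequality (7) yields

$$\epsilon\ge\mathbb E_{F_i}[\bar X_j-X_j]\ge\frac\gamma2\Big(\frac12\mathbb E_{F_i}\bar X_j-O(\theta)\Big).$$

Hence $\mathbb E_{F_i}\bar X_j=O(\zeta)$.

*Step 3: on $F_i$, the challenger gets nearly his best payoff.* Let $i$ deviate on $F_i$ by complying and sending $\phi_t=0$. This changes neither $F_i$ nor the values. By (1), his stage payoff from a truthful bid is at least $\bar v_{i,t}-\sum_{j\ne i}\|b_{j,t}\|_1-2\gamma$. However the rivals react, Lemma 1(i) and Step 2 give

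$$\mathbb E_{F_i}\sum_t w_t\|b_{j,t}\|_1\le m\,\mathbb E_{F_i}\bar X_j+O(\theta)=O(\zeta).$$

By Lemma 1(ii) and (iii), the deviation earns at least $\mathbb E_{F_i}\bar X_i-O(\gamma+\zeta)$ on $F_i$. It gains at most $\epsilon$, so in equilibrium $\mathbb E_{F_i}[\bar X_i-X_i]=O(\gamma+\zeta)$.

*Step 4: outside $F_0$, there is almost no conflict of interest.* Let $F$ be the complement of $F_0$. By (7) and Step 3, $\mathbb E_F[\bar X_i-X_i]=O(\gamma+\zeta)$ for all $i$. Since payments are nonnegative,

$$\sum_i\mathbb E_FX_i\ \le\ \mathbb E_F\sum_t w_t\sum_iy_{i,t}(a_t)\ \le\ \mathbb E_F\sum_t w_tW_t\ \le\ \sum_i\mathbb E_F\bar X_i.$$

All four terms are therefore within $O(\gamma+\zeta)$ of one another, which bounds the loss of surplus on $F$. Finally,

$$0\le\bar v_{i,t}-\pi_i(v_t)\le\sum_j\bar v_{j,t}-W_t.$$

So on $F$, both the equilibrium payoff and the pivot payoff of agent $i$ are within $O(\gamma+\zeta)$ of $\mathbb E_F\bar X_i$. Together with Step 1, this proves (ii). ∎

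The two parts of the proposition rest on one comparison. The lottery never repays more than the cost of underbidding, up to a vanishing error, so a truthful agent has no reason to underbid in order to enter it. A member of a cartel underbids anyway, and for him the lottery is free.

# 7 Discussion

**Summary.** With a known prior, payoff guarantees and efficiency in all equilibria are obtained together. Without one they come apart. Pooling limits what can be guaranteed, in the worst case to the surplus of a lottery. Confidential evidence still makes every sufficiently precise approximate equilibrium nearly efficient.

**Savings and side payments.** Our mechanisms treat a payment as proof of current output. They would fail if agents could save or lend to one another in order to pass audits. CK's mechanism tolerates hidden savings, so our stronger conclusions use the liability constraint more heavily than theirs do.

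**The integer game.** Proposition 5 is open to the usual objections to unbounded mechanisms (Jackson, 1992). In particular, naming a positive integer is costless. Propositions 1 and 3 use no such device. We do not know whether Proposition 5 can be achieved with finite message spaces.

**Scope.** Like CK, we prove existence only of approximate equilibria. Our statements are ex ante, and we make no claim about renegotiation or common values. The upper bounds in Propositions 2 and 4 concern rivals who coordinate and see the agent's signal. We do not claim that the constant in Proposition 3 or any of the error rates is optimal.

# Appendix

## A.1 Proof of Lemma 1

Play up to the period-$t$ decision depends only on signals through $t$, earlier outputs, and independent randomization. By Assumption 1, $y_{j,t}$ has conditional mean $v_{j,t}$ given all of this. Hence, given the history before the principal's period-$t$ draw, $\hat y_{j,t}$ has mean at most $v_{j,t}$, with equality if $j$ complies.

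(i) The increments of $Z_{ij}$ are at most $mw_t$, and they are nonpositive once $j$ is suspended. So $Z_{ij,t}\le\theta+m\theta^4$ for all $t$. Multiply by $\mathbf 1_F$, take expectations, and use the bound on the mean of $\hat y_{j,t}$.

(ii) A suspended agent is charged nothing, so $0\le D_{j,t}\le\theta+\theta^4$. Over regular periods, his weighted payments and weighted charges thus differ by $O(\theta)$. The remaining periods have expected total weight $2\theta$.

(iii) Work on $F$ and stop all processes at suspension. If $j$ complies, each $Z_{ij}$ is a martingale whose increments have conditional variance at most $w_t^2m^2/\theta$. By Kolmogorov's maximal inequality, it ever exceeds $\theta$ with probability at most $m^2\theta$.

In regular periods, $D_{j,t}=\big(D_{j,t-1}+w_t(c_{j,t}-y_{j,t}(a_t))\big)^+$ and $c_{j,t}\le v_{j,t}(a_t)$. Hence $D_{j,t}\le2\sup_r|Y_r|$, where $Y$ is the martingale that sums $w_t(v_{j,t}(a_t)-y_{j,t}(a_t))$ over regular periods. Its variance is at most $\theta^4$, so debt ever exceeds $\theta$ with probability at most $4\theta^2$. ∎

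## A.2 Proof of Proposition 3

Define

$$p_i(b_{-i})=\max_{J\subset I\setminus i}\frac{\sum_{j\in J}b_j}{|J|+1}.$$

The stage rule makes no charges. It gives the resource to $i$ with probability $x_i=(1-p_i/b_i)^+$, where $x_i=0$ if $b_i=0$, and otherwise withholds it.

To check feasibility, let $T=\{i:x_i>0\}$ have $k\ge1$ members, and let $B=\sum_{i\in T}b_i$. Then $p_i\ge(B-b_i)/k$ for $i\in T$. By the Cauchy–Schwarz inequality,

$$\sum_ix_i\le k+1-\frac Bk\sum_{i\in T}\frac1{b_i}\le1.$$

We use the audited version of this rule. A truthful bidder's stage payoff is $(v_i-p_i)^+$. For $z>0$, if $\sum_{j\ne i}(b_j-z)^+\le z$ then $p_i\le z$. That payoff is therefore at least

$$f_i^z(b_{-i})=(v_i-z)^+\Big(1-\frac1z\sum_{j\ne i}(b_j-z)^+\Big).$$

This is a minimum of finitely many affine functions with slopes in $[-1/z,0]$.

We choose $z$ by a threshold argument of the kind used by Samuel-Cahn (1984). Fix $t$ and condition on the commonly observed variable. Let $\alpha=\sqrt2-1$, and let $z\ge0$ solve $\sum_j\mathbb E(v_j-z)^+=\alpha z$. Then $\mathbb E\max_jv_j\le(1+\alpha)z$. If $z>0$, independence gives

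$$\sum_i\mathbb Ef_i^z(v_{-i})\ge\alpha(1-\alpha)z\ge\frac{\alpha(1-\alpha)}{1+\alpha}\,\mathbb E\max_jv_j=(3-2\sqrt2)\,\mathbb E\max_jv_j.$$

Let agent $i$ select $f_i^z$ when $z\ge\sqrt\theta$, and the zero function otherwise. In the latter case $\mathbb E\max_jv_j\le2\sqrt\theta$. Lemma 2 with $L=\theta^{-1/2}$ completes the proof. ∎

## A.3 Proof of Proposition 4

Fix integers $K,R\ge2$ and a number $\Lambda>1$. Let $x_k=\Lambda^{k-K}$ for $k=0,\dots,K$. Take $\rho>0$ small enough that the probabilities below sum to at most one. In all environments of this proof, states are i.i.d., each agent observes only his own value, and his output is Bernoulli with that mean.

**The family.** For $\nu\in\{0,\dots,R-1\}^n$, environment $\mathcal E_\nu$ has the following states.

- For each $1\le k\le K$ and $j\in I$, with probability $\rho/x_k$, agent $j$ has value $x_k$ and all others have value $x_{k-1}$.
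- For each $j\in I$, with probability $\rho\nu_j$, agent $j$ has value 1 and all others have value 0. Call this $j$'s *solo state*.
- With the remaining probability, all values are zero.

The first group of states gives $W^*(\mathcal E_\nu)\ge nK\rho$.

Fix $i$ and let $C_k=\{v_i=x_k\}$. For $1\le k\le K-1$ and $j\ne i$,

$$\Pr(C_k)=\frac\rho{x_k}\Big(1+\frac{n-1}\Lambda\Big),\qquad\mathbb E[v_j\mathbf 1_{C_k}]=\frac\rho\Lambda+\rho+\frac{(n-2)\rho}\Lambda=x_k\Pr(C_k).$$

So $\mathbb E[v_j\mid C_k]=x_k$. On $C_0$ every value is at least $x_0$, and $x_0\Pr(C_0)=(n-1)\rho/\Lambda$. None of these probabilities depends on $i$ or $\nu$.

**Environments with ties.** For $\nu\in\{0,\dots,R\}^n$, define $\mathcal T_\nu$ as follows. With probability $\Pr(C_k)$, for $0\le k\le K-1$, all agents have value $x_k$. Agent $j$'s solo state has probability $\rho\nu_j$. Otherwise all values are zero.

All agents can play their guaranteeing strategies at once, and payments are nonnegative. Hence

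$$\sum_i\mathrm{val}_i(\mathcal T_\nu)\le W^*(\mathcal T_\nu)\le\rho\big[K(1+n/\Lambda)+nR\big].\tag{9}$$

**Imitation.** In $\mathcal E_\nu$, let the rivals of $i$ behave as follows.

- On $C_k$, for $k\le K-1$, they act as if their values were $x_k$. On $C_0$ they also treat each success as a failure with the probability needed to bring its conditional mean down to $x_0$.
- When $v_i=1$, they act as if their values and outputs were zero.
- When $v_i=0$, they use their true values and outputs.

The profile of $i$'s value and these pretended values has the same law as in $\mathcal T_{\nu+\mathbf 1_i}$, where $\mathbf 1_i$ is the $i$th unit vector. Given this profile, each agent's pretended output is Bernoulli with mean equal to his pretended value. Only one agent's output is realized in any period, so the joint law of outputs across agents is irrelevant. Pretended outputs never exceed true ones.

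The coalition can therefore reproduce any strategy available to it in $\mathcal T_{\nu+\mathbf 1_i}$, and

$$\mathrm{val}_i(\mathcal E_\nu)\le\mathrm{val}_i(\mathcal T_{\nu+\mathbf 1_i}).\tag{10}$$

**Averaging.** The victim's solo state is slightly more frequent than it should be, which could reveal his identity to the principal. Varying $\nu$ conceals it. Sum (10) over $i$ and over $\nu\in\{0,\dots,R-1\}^n$. Since guarantees are nonnegative, (9) gives

$$\sum_\nu\sum_i\mathrm{val}_i(\mathcal E_\nu)\le(R+1)^n\rho\big[K(1+n/\Lambda)+nR\big].$$

For some $\nu$, therefore,

$$\frac{\sum_i\mathrm{val}_i(\mathcal E_\nu)}{W^*(\mathcal E_\nu)}\le\Big(1+\frac1R\Big)^n\Big(\frac1n+\frac1\Lambda+\frac RK\Big).$$

Taking $R$ and $\Lambda$ large, and then $K$ large, makes the right side at most $1/n+\eta$. ∎
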